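# Parallel Bayesian Smoothing with Nearly Linear Work in Well-Specified Sum-Product Models with Interval Scopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper parallelizes Bayesian smoothing in models whose hidden structure need not be a chain. We consider normalized sum-product circuits with $m$ gates and $n$ measurements, in which the measurements below each gate form a bounded number of intervals. The class includes probabilistic context-free grammars, unsynchronized sensor streams, linear/Gaussian models with resets, and junction trees. We give a randomized algorithm, in exact real arithmetic, with span $\mathrm{polylog}(mn/\varepsilon)$ and work $m\,\mathrm{polylog}(mn/\varepsilon)$. When the measurements are drawn from the model, it returns the likelihood, all smoothing probabilities, and a posterior sample with expected error at most $\varepsilon$. No mixing or positivity condition is needed. For a fixed grammar and such data, the work is nearly $n^3$, whereas the classical parallel methods use $n^6$.

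## I. Introduction

An algorithm benefits from parallel hardware when it has a small span, that is, a short longest chain of dependent operations. Its work, the total number of operations, must also stay close to that of the sequential method. Otherwise the additional processors are spent on the overhead.

Särkkä and García-Fernández [1] obtained logarithmic span for Bayesian filtering and smoothing by writing them as prefix sums of an associative operator. They identified the additional work as the drawback of the method. For linear/Gaussian models this is a constant factor. For discrete models it is polynomial in the number of states, because matrix-vector products become matrix products [2].

In many estimation problems the alignment of the hidden process with the data is also unknown. A target may change its regime at unknown times [3], several streams may lack a common clock [4], or a signal may have a nested structure [5]. Exact smoothing is still possible by dynamic programming, and the resulting computations are described by sum-product circuits [6], [7].

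These circuits can be evaluated with polylogarithmic span by depth reduction [8], [9], at a polynomial increase in work. Specialized methods have the same drawback. Parallel context-free parsing uses about $n^6$ operations in place of $n^3$ [10], and parallel junction-tree inference cubes the table sizes [11]. Methods that exploit forgetting avoid the increase, but they need a stable filter [12]. Symmetric diagonally dominant systems can be solved with nearly linear work and polylogarithmic span [13], and directed Laplacian systems in nearly linear time [14]. These solvers control a norm of the error, whereas the likelihoods in a circuit differ by unknown exponential factors.

The contribution of this paper is to remove the polynomial overhead for all normalized circuits whose scopes consist of a bounded number of intervals, provided that the data come from the model. To our knowledge, no such result was available even for context-free grammars.

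The main difficulty does not occur in a chain. There, all hypotheses at a given time explain the same measurements, so their likelihoods have a common scale. In a grammar, competing hypotheses explain different measurements. We obtain a separate scale for each gate from the same model with some measurements deleted. The deletions are chosen so that each gate needs only polylogarithmically many of them. Restoring a deleted group of measurements then amounts to computing expectations in a Markov chain, which we do by a scan with resampling.

Several ingredients come from earlier work. The division of a circuit into a few linear stages is the idea of [8]. The separation of a block into a likelihood and a conditional transition is that of [1]. Unbiased sampling within elimination appears in [15] and [14], and Monte Carlo correction of residuals goes back to Halton [16].

Section II describes the models and the cost measure. Section III presents the elements, the algorithm, and the main theorem. Section IV specializes the theorem, Section V compares operation counts, and Section VI discusses limitations. The proofs are in the appendices.

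## II. Background

### A. Sum-product models and smoothing

Let $y=(y_1,\ldots,y_n)$ be the measurements. Densities are taken with respect to a fixed product of $\sigma$-finite measures, so the measurements can be discrete or continuous.

**Definition 1.** A *sum-product model* is a list of $m$ gates in which children precede their parents. Each gate $g$ has a nonempty *scope* $S_g\subseteq\{1,\ldots,n\}$ and a probability density $p_g$ for $y_{S_g}$. There are three kinds of gates.

1. A *leaf* has a given density.
2. A *sum gate* has two distinct children $h_1,h_2$ with scope $S_g$. Its density is $p_g=\theta_1p_{h_1}+\theta_2p_{h_2}$, where $\theta_1,\theta_2\geq0$ depend on the gate and sum to one.
3. A *product gate* has two children whose scopes partition $S_g$. Its density is $p_g=p_{h_1}p_{h_2}$.

The last gate, the *root*, has scope $\{1,\ldots,n\}$ and density $p$. The model has *interval number at most $k$* if every scope is a union of at most $k$ intervals of integers.

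Circuits with $k=1$ are called contiguous in [17]. Sums with more children can be split into binary sums.

The model generates data as follows. The root is active, an active sum gate activates one child with probabilities $\theta_1,\theta_2$, and an active product gate activates both children. The active leaves emit their measurements independently. The children of a product have disjoint scopes, so no gate is activated twice and the active gates form a tree $T$. Given $g\in T$, the measurements $y_{S_g}$ have density $p_g$.

The smoothing problem is to compute $p(y)$ and all probabilities $\Pr(g\in T\mid y)$, and to sample $T$ given $y$. The posterior of $T$ is generated by the same procedure with the weights

$$\theta_i^y=\theta_i\,p_{h_i}(y_{S_g})/p_g(y_{S_g}). \tag{1}$$

One pass through the list in each direction therefore solves the problem with $O(m)$ work.

For $U\subseteq S_g$, we write $p_g(y_U)$ for the marginal density, with $p_g(y_\emptyset)=1$. Marginals obey the same sum and product rules, with $U$ intersected with the scope of each child.

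### B. Parallel computation and acyclic chains

We use a concurrent-read parallel random-access machine. Real arithmetic, comparisons, and uniform random draws have unit cost. Scopes are given by their endpoints. Evaluating a leaf marginal on a union of at most $2k$ intervals also counts as one operation. For a leaf with one measurement, this is an ordinary likelihood evaluation. We use the fact that $M$ keys can be sorted with $O(M\log M)$ work and $O(\log M)$ span [18].

An *acyclic chain* is a nonnegative, strictly lower triangular matrix $P$ with at most two nonzero entries in each row and row sums at most one. It describes a walk that moves to smaller indices and is killed with the missing probability. We write $G=(I-P)^{-1}$. The entry $G(x,z)\in[0,1]$ is the probability that the walk from $x$ visits $z$.

## III. Parallel Smoothing in Sum-Product Models

In this section we define the elements, show how they reduce smoothing to problems on acyclic chains, and state the algorithm.

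### A. Elements

Let $\nu=\lfloor\log_2n\rfloor+1$, so that $2^\nu>n$. A *block* is a subset of $\{1,\ldots,2^\nu\}$ of the form $\{j2^s+1,\ldots,(j+1)2^s\}$.

**Definition 2.** The *cells* of a scope $S$ are the maximal blocks contained in $S$. A *window* of $S$ is a set $U=S\cap\Omega$, where $\Omega$ is a union of blocks none of which is contained in $S$.

Suppose that the largest cells in a nonempty window $U$ have size $2^s$ and that there are $c$ of them. Their union is the *core* of $U$, and the *rank* of $U$ is $2ks+c$. The empty window has rank zero.

The scope $S$ is itself a window. For example, $S=\{2,\ldots,13\}$ has core $\{5,\ldots,12\}$. Deleting cores repeatedly gives $\{2,3,4,13\}$, then $\{2,13\}$, and then the empty set.

**Lemma 3.** *Let $S'\subseteq S\subseteq\{1,\ldots,n\}$ each be a union of at most $k$ intervals. Let $U$ be a nonempty window of $S$ with core $W$.*

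1. *The set $S$ has at most $(\nu+1)^{2k}$ windows. Each is a union of cells, consists of at most $2k$ intervals, and has rank at most $2k\nu$.*
2. *The set $U\setminus W$ is a window of $S$ with smaller rank than $U$.*
3. *The set $U\cap S'$ is a window of $S'$ with rank at most that of $U$. Equality holds exactly when $W\subseteq S'$, and then its core is $W$.*

The proof is in Appendix I.

**Definition 4.** An *element* is a pair $a=(g,U)$, where $U$ is a window of $S_g$. Its rank is that of $U$, and its *value* is $v(a)=p_g(y_U)$. Its children are the elements $(h,U\cap S_h)$ for the children $h$ of $g$. If $U$ has core $W$, the *reduced element* is $a^\circ=(g,U\setminus W)$.

The number of elements is at most

$$N=m(\nu+1)^{2k}.$$

Fix a rank $t\geq1$. We call an element of rank $t$ *inner* if it has a child of rank $t$, and *terminal* otherwise. Lemma 3 leaves three cases.

- At a sum gate, both children $a_1,a_2$ have rank $t$. We set $c(a,a_i)=\theta_i$.
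- At an inner product element, exactly one child $a_1$ has rank $t$. We set $c(a,a_1)=v(a_2)$, where $a_2$ is the other child.
- A terminal element is a leaf or a product of two elements of lower rank.

For an inner element, summing over the children of rank $t$ gives

$$v(a)=\sum_{a'}c(a,a')\,v(a'),\qquad v(a^\circ)=\sum_{a'}c(a,a')\,v(a'^{\circ}). \tag{2}$$

The two equations have the same coefficients because the core lies entirely within each child of rank $t$. Thus $c(a,a')v(a'^\circ)/v(a^\circ)$ is a transition probability that is known from lower ranks. In the resulting chain, the conditional likelihood $v(a)/v(a^\circ)$ is the expected value of the same ratio at the terminal element reached.

### B. Expectations in acyclic chains

The first solver controls the absolute error. It performs an up-sweep and a down-sweep in which each product of transition kernels is replaced by a few samples. We assume $M\geq4$ below, adding isolated nodes if necessary.

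**Lemma 5.** *Let $P$ be an acyclic chain on $M$ nodes, let $b\in[0,1]^M$, and let $0<\eta<1/2$. A randomized algorithm either returns $Gb$ with error at most $\eta$ in every entry or reports failure. Failure has probability at most $\eta$. The work is $O(M\log^2M\log(M/\eta))$ and the span is $O(\log M\log\log M\log(M/\eta))$.*

*The same holds for $G^\top b$ with work $O(M\log^3M\log(M/\eta))$ and span $O(\log^2M\log(M/\eta))$.*

The proof is in Appendix II. Our terminal values can have an exponential range, so absolute accuracy is not enough. The second solver has a cost that does not depend on this range. We write $r_+=\max(r,0)$.

**Lemma 6.** *Let $P$ be an acyclic chain on $M$ nodes, and let $f\geq0$ be supported on nodes whose rows in $P$ are zero. Let $0<\delta<1/2$ and $J=\lfloor\log_2M\rfloor+1$. After one sort, at most $J$ calls of Lemma 5 with $\eta=\frac12(\delta/(4J))^3$ produce a vector $\hat u$. Unless a call fails, it satisfies*

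$$\sum_z\bigl(G(x,z)-\delta\bigr)_+f(z)\;\leq\;\hat u(x)\;\leq\;\sum_zG(x,z)f(z)\quad\text{for all }x. \tag{3}$$

The proof is in Appendix III. The solver may overlook an outcome of very small probability, however large its value. Such an outcome is unlikely to have generated the data, which is why (3) suffices.

### C. Bayesian smoothing

The algorithm computes approximations $\hat v$ in order of increasing rank, as shown in Fig. 1. A ratio with zero denominator is set to zero.

> 1. Set $\delta=\dfrac{\varepsilon}{4m}(8m)^{-2k\nu}$. List the elements, and set $\hat v=1$ at rank zero.
> 2. For $t=1,\ldots,2k\nu$, process the elements of rank $t$ in parallel.
>    - For inner $a$, form $\hat c$ from $c$ by using $\hat v$ in place of $v$. Set
>    $$Z(a)=\max\Bigl\{\hat v(a^\circ),\ \sum_{a'}\hat c(a,a')\hat v(a'^\circ)\Bigr\},\qquad P(a,a')=\frac{\hat c(a,a')\hat v(a'^\circ)}{Z(a)},\qquad f(a)=0.$$
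>    - For terminal $z$, let $\tilde v(z)$ be the exact leaf value or the product of the computed values of its children. Set $P(z,\cdot)=0$ and $f(z)=\tilde v(z)/\hat v(z^\circ)$.
>    - Apply Lemma 6 and set $\hat v(a)=\hat v(a^\circ)\hat u(a)$.
> 3. Write $\hat v_g=\hat v(g,S_g)$. Return $\hat p=\hat v_{\mathrm{root}}$.
> 4. Give each sum gate the weights $\hat\theta_i\propto\theta_i\hat v_{h_i}$, keeping $\theta_i$ if both terms vanish. For these weights, compute the activation probabilities $\hat\mu(g)$ and sample a tree $\hat T$, as described in Appendix IV-C.
>
> If any call fails, return $\hat p=0$, $\hat\mu=0$, and no tree.

*Fig. 1. Parallel smoother for a sum-product model.*

**Theorem 7.** *Consider a sum-product model with interval number at most $k$. Let $0<\varepsilon<1/2$, $N=m(\nu+1)^{2k}$, and $\Lambda=\log(nN/\varepsilon)$. In the cost model of Section II-B, the algorithm in Fig. 1 has*

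$$\text{work }O(kN\Lambda^5)\qquad\text{and}\qquad\text{span }O(k^2\Lambda^5\log\Lambda).$$

*For every $y$, its output satisfies $0\leq\hat p\leq p(y)$. If $y$ is drawn from $p$, then*

$$\mathrm E\Bigl[1-\frac{\hat p}{p(y)}\Bigr]\leq\varepsilon,\qquad \mathrm E\max_g\bigl|\hat\mu(g)-\Pr(g\in T\mid y)\bigr|\leq\varepsilon,$$

$$\mathrm E\,d_{\mathrm{TV}}\bigl(\mathrm{law}(\hat T\mid y),\mathrm{law}(T\mid y)\bigr)\leq\varepsilon.$$

*The expectations include the randomness of the algorithm, and the implied constants are absolute.*

The proof is in Appendix IV. For fixed $k$, the work is $O(m\log^{2k+5}(mn/\varepsilon))$. The bounds do not depend on the depth of the circuit, its smallest weight, or any mixing time.

### D. Additional aspects

The accuracy enters only through its logarithm. Running the algorithm with $\varepsilon\gamma$ in place of $\varepsilon$ makes each error at most $\varepsilon$ with probability at least $1-\gamma$.

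Some model mismatch can be absorbed in the same way. Suppose that the data have a density $q$ with $\int q^2/p\leq B$. The three errors lie in $[0,1]$, so the Cauchy–Schwarz inequality bounds their expectations under $q$ by $\sqrt{B\varepsilon}$. It is then enough to run the algorithm with $\varepsilon^2/B$.

**Remark 8.** A relative guarantee for every $y$ would have a strong consequence. In a circuit of sum gates with one binary measurement, $p(y)>0$ exactly when the root can reach a leaf that can emit $y$. Such a guarantee would therefore decide reachability in topologically sorted graphs with nearly linear work and polylogarithmic span. We know of no such algorithm; see [19] for recent bounds on parallel reachability.

## IV. Parallel Smoothers for Particular Models

Some dynamic programs are naturally written with unnormalized weights. Dividing each gate by its total mass, and removing gates of mass zero, puts them in the form of Definition 1 [20]. This conversion does not depend on the values of the measurements. Theorem 7 takes its result as the input.

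### A. Probabilistic context-free grammars

Fix a grammar in Chomsky normal form. The inside algorithm has one quantity for each nonterminal and substring, and one product for each rule, substring, and split point. Hence $k=1$ and $m=O(n^3)$.

Here the normalization is also easy to parallelize. The masses depend only on the nonterminal and the length. Once lengths up to $\ell$ are known, the lengths in $(\ell,2\ell]$ satisfy a triangular linear system of order $O(\ell)$, because at most one child is longer than $\ell$. Repeated squaring solves all these systems with $O(n^3\log n)$ work and $O(\log^3n)$ span.

**Corollary 9.** *For a fixed probabilistic grammar in Chomsky normal form, let a sentence be drawn from the grammar conditionally on having length $n$. Its likelihood, the posterior probabilities of all labelled constituents, and a posterior parse tree can be computed to the accuracy of Theorem 7. The work is $O(n^3\log^7(n/\varepsilon))$ and the span is $O(\log^6(n/\varepsilon))$.*

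### B. Unsynchronized measurement streams

Suppose that a fixed finite Markov chain emits measurements into $k$ streams, and that only the order within each stream is recorded. We condition on the stream lengths and list the streams one after another. A gate records the hidden state and the position in each stream. Its scope is a union of at most $k$ suffixes of streams. Theorem 7 applies with $m=O(n^k)$. Pair hidden Markov models [4] correspond to $k=2$.

### C. Linear/Gaussian models with resets

Suppose that time is divided into segments whose regimes follow a Markov chain with $D$ states. The duration of a segment depends on its regime, and the last segment is cut off at time $n$. Within a segment, the data follow the linear/Gaussian model of that regime, with a freshly drawn initial state. Summing over the end of the current segment and over the next regime gives $k=1$ and $m=O(n^2D+nD^2)$.

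The leaves are Gaussian segment likelihoods. For each regime, we compute the filtering elements of [1] for all blocks, both with and without their measurements, and retain their scalar likelihood factors. Each required leaf marginal is a combination of $O(\log n)$ such elements. For fixed state and measurement dimensions, this cost fits within the bounds of Theorem 7.

### D. Junction trees

Consider discrete hidden variables whose prior is given by conditional tables on a rooted binary junction tree. Let each clique carry one measurement, which may be constant. In depth-first order, the measurements in a subtree form an interval. Hence $k=1$, and $m$ is proportional to the total size of the tables. Hidden Markov chains and trees are special cases.

## V. Operation Counts

Table I compares the work of the methods, omitting polylogarithmic factors. Both parallel methods have polylogarithmic span. The matrix-based methods are exact for all data, while the last column has the guarantee of Theorem 7.

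*Table I. Work with classical matrix multiplication.*

| Model | Sequential dynamic program | Matrix-based parallel method | Theorem 7 |
|---|---|---|---|
| Fixed context-free grammar | $n^3$ | $n^6$ [10] | $n^3$ |
| Fixed number $k\geq2$ of streams | $n^k$ | $n^{3k-3}$, by dissecting the grid | $n^k$ |
| Resets, $D\leq n$ regimes | $n^2D$ | $n^3D^3$, by repeated squaring | $n^2D$ |
| $n$ cliques with $D$ entries each | $nD$ | $nD^3$ [11] | $nD$ |

Fast matrix multiplication improves the matrix-based methods and also sequential parsing [21]. Our claim of nearly linear work refers to the size of the given dynamic program. The counts are asymptotic, and we report no numerical experiments.

## VI. Conclusion and Discussion

We have shown that sum-product smoothing with a bounded interval number can be done with polylogarithmic span and polylogarithmic overhead in work, when the data follow the model. The hidden structure may be a segmentation, an alignment, or a parse tree. Likelihoods with deleted measurements turn each stage into a Markov chain, and resampling keeps the scan of that chain sparse.

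The logarithmic factors are large, so the theorem does not establish a practical speedup. We have not analyzed rounding errors. For arbitrary data, the only accuracy guarantee is that the computed likelihood is a lower bound. The work also grows exponentially with $k$, and we do not know whether nearly linear work is possible for unrestricted scopes.

## Appendix I

This appendix proves Lemma 3. We use the fact that two blocks are either nested or disjoint.

*Part 1.* A block that is not contained in $S$ strictly contains every cell that it meets. Hence every window is a union of cells.

Such a block meets a maximal interval of $S$ in an initial or final segment, if at all. A window therefore consists of at most $2k$ intervals. Moreover, each block of $\Omega$ that meets $S$ contains one of the at most $2k$ endpoints of the maximal intervals. For each endpoint, it suffices to record the largest block of $\Omega$ that contains it, or that there is none. Singleton blocks are excluded, so there are at most $\nu+1$ choices per endpoint.

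A maximal interval cannot contain three cells of equal size, since it would also contain the sibling of the middle one. Thus $c\leq2k$. Together with $s\leq\nu-1$, this bounds the rank. It also shows that ranks order the pairs $(s,c)$ lexicographically.

*Part 2.* Let $C$ be a cell in $U\setminus W$, and let $C^+$ be its parent block. Then $C^+\not\subseteq S$. Any block of $\Omega$ that contains $C$ also contains $C^+$, so $S\cap C^+\subseteq U$.

Since $|C^+|\leq2^s$, the block $C^+$ cannot strictly contain a cell of $W$. It is therefore disjoint from $W$. Hence $U\setminus W=S\cap\bigcup_CC^+$ is a window. All its cells are smaller than $2^s$, so its rank is smaller.

*Part 3.* A block not contained in $S$ is not contained in $S'$, so $U\cap S'=S'\cap\Omega$ is a window. Each of its cells lies within a cell of $S$ contained in $U$. Its cells thus have size at most $2^s$. Those of size $2^s$ are exactly the cells of $W$ that are contained in $S'$. The claims about the rank and the core follow. ∎

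## Appendix II

This appendix proves Lemma 5. We pad the chain so that $M=2^H$, and let $B_\ell(x)$ be the dyadic interval of $2^\ell$ indices that contains $x$. A killed walk moves to an absorbing node $\dagger$, at which all functions vanish.

### A. Lifted chain

Replace each node $x$ by the nodes $w=(x,\ell)$ with *levels* $\ell=0,\ldots,H$. The level of $\dagger$ is infinite. The lifted chain $\bar P$ has the following moves.

- From $(x,\ell)$ with $\ell\geq1$, it moves to $w^-=(x,\ell-1)$.
- From $(x,0)$, it moves to $(z,j)$ with probability $P(x,z)$, where $j$ is the largest level with $B_j(z)\neq B_j(x)$. With the remaining probability it moves to $\dagger$.

There are $\bar M=M(H+1)$ lifted nodes, and none can be visited twice. Let $\bar G$ be their matrix of visiting probabilities. Set $\bar b(x,0)=b(x)$ and $\bar b=0$ at higher levels. Then $(\bar G\bar b)(x,\ell)=(Gb)(x)$.

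For $w=(x,\ell)$, let $K(w,\cdot)$ be the law of the first lifted node that is $\dagger$ or has its index outside $B_\ell(x)$. This exit node has level at least $\ell$. Its level can equal $\ell$ only if $x$ is in the upper half of $B_{\ell+1}(x)$ and the exit is in the lower half.

### B. Scan with resampling

Let $R=12(H+1)$. We construct random kernels $\Gamma$ and $\Pi$ by increasing level. At level zero, $\Gamma(w,\cdot)=\bar P(w,\cdot)$. At level $\ell\geq1$, a draw from $\Gamma(w,\cdot)$ is made in two steps:

1. Draw $w'$ from $\Pi(w^-,\cdot)$.
2. If $w'$ has level $\ell-1$, replace it by a draw from $\Pi(w',\cdot)$.

At every level, $\Pi(w,\cdot)$ is the empirical law of $R$ independent draws from $\Gamma(w,\cdot)$. These draws use fresh random numbers assigned to $w$.

For $w=(x,\ell)$, both rows depend only on random numbers assigned to indices in $B_\ell(x)$ that are at most $x$. Steps 1 and 2 use rows from different halves of $B_\ell(x)$, and these rows are independent. The kernel $K$ obeys the same two-step rule without resampling. Induction on the level therefore gives

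$$\mathrm E\,\Pi(w,\cdot)=\mathrm E\,\Gamma(w,\cdot)=K(w,\cdot). \tag{4}$$

In particular, both rows are supported within the support of $K(w,\cdot)$.

Let $\bar u$ be the current approximation. Its error is $e=\bar G\bar b-\bar u$, and its residual is $r=\bar b+\bar P\bar u-\bar u=(I-\bar P)e$. The up-sweep sets $s(w)=r(w)$ at level zero and, at level $\ell\geq1$,

$$s(w)=r(w)+s(w^-)+\sum_{w'\text{ of level }\ell-1}\Pi(w^-,w')\,s(w'). \tag{5}$$

The down-sweep computes

$$\tilde e(w)=s(w)+(\Pi\tilde e)(w). \tag{6}$$

It proceeds by decreasing level and treats lower halves before upper halves within each level. We then replace $\bar u$ by $\bar u+\tilde e$.

### C. Contraction of the error

We condition on $\bar u$ and set $\xi=(\Pi-\Gamma)\tilde e$. At a level $\ell\geq1$, equations (5) and (6) and the definition of $\Gamma$ give

$$s(w)+(\Gamma\tilde e)(w)=r(w)+s(w^-)+(\Pi\tilde e)(w^-)=r(w)+\tilde e(w^-).$$

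Together with the definitions at level zero, this shows that $\tilde e=r+\bar P\tilde e+\xi$. The new error is therefore

$$e'=e-\tilde e=-\bar G\xi. \tag{7}$$

Reveal the random numbers in lexicographic order of $(x,\ell)$. The value $\tilde e(z,j)$ depends only on numbers assigned to indices at most $z$. Before the numbers of $w$ are revealed, both $\Gamma(w,\cdot)$ and the values of $\tilde e$ on its support are thus known. It follows that the $\xi(w)$ are martingale differences, with conditional variances $\mathrm{Var}_{\Gamma(w,\cdot)}(\tilde e)/R$.

A variance is at most the mean square about any constant, so

$$\mathrm{Var}_{\Gamma(w,\cdot)}(\tilde e)\leq\sum_{w'}\Gamma(w,w')\bigl(\tilde e(w')-(K\tilde e)(w)\bigr)^2.$$

On the support of $K(w,\cdot)$, the squared terms depend only on indices below $B_\ell(x)$. They are independent of $\Gamma(w,\cdot)$. By (4),

$$R\,\mathrm E\,\xi(w)^2\leq\mathrm E\,\mathrm{Var}_{K(w,\cdot)}(\tilde e). \tag{8}$$

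Define the weights and the positive semidefinite quadratic form

$$\lambda(w)=\sum_{w_0}\bar G(w_0,w),\qquad \Phi(e)=\sum_w\lambda(w)\,\mathrm{Var}_{K(w,\cdot)}(e).$$

We claim that every lifted node $w_*$ satisfies

$$\Phi\bigl(\bar G(\cdot,w_*)\bigr)\leq4(H+1)\lambda(w_*). \tag{9}$$

To prove this, run the lifted walk $X_j$ from $w_0$. Let $I_j$ indicate that $w_*$ was visited strictly before time $j$. Then $Y_j=\bar G(X_j,w_*)+I_j$ is the conditional probability of ever visiting $w_*$, so it is a martingale.

Fix a level $\ell$. Let $\sigma_i$ be the successive times at which the walk visits that level, and let $\tau_i$ be the corresponding exit times. They satisfy $\sigma_i<\tau_i\leq\sigma_{i+1}$. Bounding each variance by a mean squared increment gives

$$
\begin{aligned}
\sum_{w\text{ of level }\ell}\bar G(w_0,w)\,\mathrm{Var}_{K(w,\cdot)}\bigl(\bar G(\cdot,w_*)\bigr)
&\leq2\,\mathrm E\sum_i(Y_{\tau_i}-Y_{\sigma_i})^2+2\,\mathrm E\sum_i(I_{\tau_i}-I_{\sigma_i})^2\\
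&\leq2\,\mathrm E\,Y_\infty^2+2\,\mathrm E\,I_\infty=4\bar G(w_0,w_*).
\end{aligned}
$$

Summing over $\ell$ and $w_0$ proves (9).

Let $V=\sum_w\lambda(w)\,\mathrm E\,\xi(w)^2$. The $\xi(w)$ are orthogonal, so (7) and (9) give $\mathrm E\,\Phi(e')\leq4(H+1)V$. Since $\mathrm E\,e'=0$, inequality (8) gives

$$RV\leq\mathrm E\,\Phi(\tilde e)=\Phi(e)+\mathrm E\,\Phi(e').$$

With $R=12(H+1)$, these inequalities imply $8(H+1)V\leq\Phi(e)$. The entries of $\bar G$ lie in $[0,1]$, so (7) also gives $\mathrm E\|e'\|_2^2\leq V$. We conclude that

$$\mathrm E\,\Phi(e')\leq\tfrac12\Phi(e),\qquad \mathrm E\|e'\|_2^2\leq\Phi(e). \tag{10}$$

### D. Verification and cost

Start from $\bar u=0$ and perform $j+1$ iterations with independent random numbers. For fixed random numbers, the map $b\mapsto\bar u(\cdot,0)$ is linear. Denote it by $\hat G$. When $b$ is a coordinate vector, the initial error satisfies $\Phi(e)\leq\bar M^2$. Hence (10) gives the Frobenius norm bound

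$$\mathrm E\|\hat G-G\|_F^2\leq M\bar M^2\,2^{-j}.$$

We accept $\hat u=\hat Gb$ if $\|b+P\hat u-\hat u\|_1\leq\eta$, and otherwise report failure. The entries of $G$ are at most one, so an accepted answer has error at most $\eta$ in every entry. The residual norm is at most $2M^2\|\hat G-G\|_F$. By Markov's inequality, $j=O(\log(M/\eta))$ makes the failure probability at most $\eta$.

One iteration makes $\bar MR$ draws of constant cost and forms $O(\bar M)$ averages of $R$ terms, in $O(H)$ rounds. Its work is $O(MH^2)$ and its span is $O(H\log H)$.

Each iteration is also a linear circuit with $O(MH^2)$ wires and $O(H)$ layers. Reversing all wires of all iterations evaluates $\hat G^\top b$. Sorting the wires and adding in balanced trees costs $O(MH^3)$ work and $O(H^2)$ span per iteration. The same residual test applies with $P^\top$. ∎

## Appendix III

This appendix proves Lemma 6. Let $\alpha=\delta/(4J)$.

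### A. Search over scales

A *subproblem* consists of a set $X$ of nodes and a sorted list of candidate values. Initially, $X$ contains all nodes and the candidates are the distinct positive values of $f$. Let $G_X$ denote the visiting probabilities of the walk killed on leaving $X$.

In a subproblem with median candidate $\sigma$, define

$$\psi=G_X\min(f,\sigma/\alpha).$$

Apply Lemma 5 to $\min(\alpha f/\sigma,1)$ with $\eta=\alpha^3/2$, subtract $\eta$, and multiply by $\sigma/\alpha$. The result satisfies

$$\psi-\alpha^2\sigma\leq\hat\psi\leq\psi.$$

Each node $x\in X$ records $\hat\psi(x)$. It is called *high* if $\hat\psi(x)\geq\sigma$, and *low* otherwise. The high nodes form a new subproblem with the candidates above $\sigma$. The low nodes form one with the candidates below $\sigma$. Subproblems without candidates are discarded.

There are at most $J$ rounds. The subproblems in a round have disjoint node sets, so one call handles them all after the edges between them are deleted. We define $\hat u(x)$ as the maximum of zero and the records of $x$. Each record is at most $(Gf)(x)$, which proves the upper bound in (3).

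### B. Lower bound

Fix $x$, and let $f_*$ be the largest $f(z)$ among the nodes with $G(x,z)>\delta$. If $f_*=0$, there is nothing to prove. Otherwise, put

$$\varphi=G\min(f,f_*),\qquad\varphi_X=G_X\min(f,f_*).$$

A walk visits at most one node in the support of $f$, so these functions are at most $f_*$. Also, $\varphi(x)\geq\delta f_*$, and the left side of (3) is at most $\varphi(x)-\delta f_*$. It therefore suffices to find a record that is at least $\varphi(x)-\delta f_*$.

We show that, until such a record is made, the subproblem of $x$ after $j$ rounds has $f_*$ among its candidates and satisfies

$$\varphi_X(x)\geq\varphi(x)-2j\alpha f_*. \tag{11}$$

This holds for $j=0$. For $j<J$, it implies $\varphi_X(x)\geq\delta f_*/2\geq2\alpha f_*$.

Deleting a set of nodes lowers $\varphi_X(x)$ by the expected value of $\varphi_X$ at the first deleted node visited, counted as zero if none is visited. We distinguish three cases.

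*Case 1: $f_*>\sigma/\alpha$.* Here $\min(f,f_*)\leq(\alpha f_*/\sigma)\min(f,\sigma/\alpha)$. A low node has $\psi<2\sigma$ and therefore $\varphi_X<2\alpha f_*$. Thus $x$ is high, and deleting the low nodes loses at most $2\alpha f_*$. The candidate $f_*$ stays with $x$.

*Case 2: $\alpha\sigma\leq f_*\leq\sigma/\alpha$.* Here $\psi\geq\varphi_X$, so $\hat\psi(x)\geq\varphi_X(x)-\alpha f_*$. By (11), this record is large enough.

*Case 3: $f_*<\alpha\sigma$.* If $\hat\psi(x)\geq f_*$, the record is large enough. Otherwise, $x$ is low and $\psi(x)<2\alpha\sigma$. Every high node has $\psi\geq\sigma$, so the walk from $x$ reaches a high node with probability at most $2\alpha$. Deleting the high nodes loses at most $2\alpha f_*$. The candidate $f_*$ again stays with $x$.

No candidates remain after $J$ rounds, so a sufficiently large record must have been made. ∎

## Appendix IV

This appendix proves Theorem 7. In parts A–C, we consider runs in which no call fails.

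### A. Upper bound on the computed values

We prove $0\leq\hat v\leq v$ by induction on the rank. Fix $a=(g,U)$ of rank $t$, with core $W$. Consider the paths $\gamma=(a_0,\ldots,a_j)$ that start at $a_0=a$, follow children of rank $t$, and end at a terminal element $a_j=z$. By (2),

$$v(a)=\sum_\gamma\omega(\gamma),\qquad\omega(\gamma)=v(z)\prod_{i<j}c(a_i,a_{i+1}).$$

For the chain in Fig. 1, we likewise have $\hat v(a^\circ)(Gf)(a)=\sum_\gamma\hat\omega(\gamma)$, where

$$\hat\omega(\gamma)=\mathbf 1\{\hat v(z^\circ)>0\}\;\tilde v(z)\prod_{i<j}\hat c(a_i,a_{i+1})\frac{\hat v(a_i^\circ)}{Z(a_i)}. \tag{12}$$

The ratios in (12) are at most one. By induction, $\hat c\leq c$ and $\tilde v\leq v$. Thus $\hat\omega\leq\omega$, and (3) gives $\hat v(a)\leq v(a)$. This argument holds for every $y$.

### B. Expected error of the values

From now on we ignore null sets of measurements. In particular, $v(a^\circ)=0$ implies $v(a)=0$. Define the relative error $d(a)=1-\hat v(a)/v(a)$, with $d(a)=0$ if $v(a)=0$.

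We prove the following claim by induction on $t$.

*For every element $a=(g,U)$ of rank at most $t$, there is a nonnegative function $\Delta_a$ of $y_U$ alone such that $d(a)\leq\Delta_a$ on every run without failure, and*

$$\int v(a)\,\Delta_a\,\mathrm dy_U\leq\varepsilon_t:=(8m)^t\delta. \tag{13}$$

At rank zero we take $\Delta_a=0$. Now fix $a$ of rank $t\geq1$. For an element $a'$ of rank $t$, let $L(a')$ consist of $a'^\circ$ and the children of $a'$ of lower rank. This set has at most three members.

Call a terminal element $z$ *good* if $\hat v(z^\circ)\geq v(z^\circ)/2>0$. On a path with $\omega(\gamma)>0$, the indicator that $z$ is good is at least $1-2d(z^\circ)$. Equation (2) and part A give $Z(a_i)\leq v(a_i^\circ)$, so

$$\hat v(a_i^\circ)/Z(a_i)\geq1-d(a_i^\circ).$$

The factors $\hat c$ and $\tilde v$ in (12) lose a factor $1-d(a'')$ for each child $a''$ of lower rank. A product of numbers in $[0,1]$ is at least one minus the sum of their deficits. Therefore,

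$$\mathbf 1\{z\text{ good}\}\,\hat\omega(\gamma)\geq\omega(\gamma)\Bigl(1-2\sum_{a'\in\gamma}\ \sum_{a''\in L(a')}d(a'')\Bigr). \tag{14}$$

In the lower bound of (3), we keep only the good terminal elements that lie on paths from $a$. Each of them satisfies

$$\hat v(a^\circ)f(z)\leq2\,v(a^\circ)\,v(z)/v(z^\circ).$$

Let $\beta(a')$ be the sum, over the paths from $a$ to $a'$, of the products of the coefficients $c$. The paths through $a'$ then have total weight $\beta(a')v(a')$. Summing (14) and using the induction hypothesis gives

$$v(a)-\hat v(a)\leq2\sum_{a'}\beta(a')v(a')\sum_{a''\in L(a')}\Delta_{a''}+2\delta\sum_zv(a^\circ)\frac{v(z)}{v(z^\circ)}. \tag{15}$$

The sums over $a'$ and $z$ range over elements on paths from $a$. Each such element has the form $(h,U\cap S_h)$, so each of these sums has at most $m$ terms. The right side of (15) depends only on $y_U$. We define $\Delta_a$ as this right side divided by $v(a)$, and integrate its two parts separately.

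For $a'=(h,U\cap S_h)$, each path in $\beta(a')$ contributes its sum-gate weights times densities on disjoint sets that partition $U\setminus S_h$. Hence $\beta(a')$ depends only on $y_{U\setminus S_h}$. Its integral is the probability that the descent from $a$, using the weights $\theta$, visits $a'$. This is at most one.

For $a''\in L(a')$, the density $v(a'')$ is a marginal of $v(a')$, and $\Delta_{a''}$ depends only on the variables of that marginal. It follows that

$$\int\beta(a')\,v(a')\,\Delta_{a''}\,\mathrm dy_U\leq\varepsilon_{t-1}.$$

Every terminal element $z$ in (15) has core $W$ by Lemma 3. The ratio $v(z)/v(z^\circ)$ thus integrates to at most one over $y_W$. The factor $v(a^\circ)$ does not depend on $y_W$ and integrates to one over $y_{U\setminus W}$.

The integral of the right side of (15) is consequently at most $6m\varepsilon_{t-1}+2m\delta\leq\varepsilon_t$. This proves the claim.

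Write $\Delta_g$ for the function belonging to $(g,S_g)$. The choice of $\delta$ gives

$$\int p_g\,\Delta_g\leq\frac{\varepsilon}{4m}\quad\text{for every gate }g. \tag{16}$$

At the root, this bounds the expected relative error of the likelihood.

### C. Smoothing probabilities and sampling

Let $\pi$ be the posterior law of $T$, and let $\hat\pi$ be the law of the tree generated with the weights $\hat\theta$. At a sum gate with $p_g(y_{S_g})>0$, equation (1) and part A give

$$\hat\theta_i\geq\theta_i^y\bigl(1-d(h_i,S_{h_i})\bigr).$$

Hence $\hat\pi(T)\geq\pi(T)\bigl(1-\sum_{h\in T}\Delta_h\bigr)$ for every tree, and

$$d_{\mathrm{TV}}(\hat\pi,\pi)\leq\sum_h\Pr(h\in T\mid y)\,\Delta_h. \tag{17}$$

Given $h\in T$, the measurements $y_{S_h}$ have density $p_h$. By (16), the right side of (17) has expectation at most $\varepsilon/4$.

It remains to compute the activation probabilities under $\hat\pi$. At each product gate, call the child with the larger scope *heavy* and the other *light*, breaking ties arbitrarily. Let $P$ be the acyclic chain on the gates that uses $\hat\theta$ at sums and moves to the heavy child at products. Let $Q$ be the zero-one matrix of light edges.

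A light edge at least halves the scope, so a path contains at most $\nu-1$ light edges. No gate is activated twice. The vector of activation probabilities is therefore

$$\mu=\sum_{j=0}^{\nu-1}\mu_j,\qquad\mu_0=G^\top\mathbf 1_{\{\mathrm{root}\}},\qquad\mu_{j+1}=G^\top Q^\top\mu_j. \tag{18}$$

The entries of $\mu$, $\mu_j$, and $Q^\top\mu_j$ are probabilities. We evaluate (18) by Lemma 5 with $\eta_0=\varepsilon/(8\nu^2m^{2\nu})$, clipping all vectors to $[0,1]$. Each of $G^\top$ and $Q^\top$ multiplies the maximum error by at most $m$. The resulting $\hat\mu$ thus has error at most $\nu^2m^{2\nu}\eta_0=\varepsilon/8$.

To sample, we independently choose one child of every sum gate according to $\hat\theta$. We then evaluate (18) with these zero-one weights. Its exact value is the indicator vector of a tree with law $\hat\pi$, and rounding recovers that vector.

### D. Failure probability and complexity

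Each rank fails with probability at most $\delta$, so step 2 fails with probability at most $2k\nu\delta\leq\varepsilon/4$. The $2\nu$ calls in part C fail with total probability at most $\varepsilon/4$. These bounds hold for every $y$, and a failure contributes at most one to each error. Each of the three expected errors is therefore at most $\varepsilon/4+\varepsilon/8+\varepsilon/2<\varepsilon$.

The windows can be enumerated as in Appendix I and stored by their endpoints. Sorting removes duplicates, locates children and reduced elements, and orders the elements of each rank by gate number. This takes $O(kN\Lambda)$ work and $O(k\Lambda)$ span, and it makes each matrix $P$ strictly lower triangular.

We have $\log(1/\delta)=O(k\Lambda^2)$. By Lemmas 5 and 6, a rank with $M_t$ elements costs $O(kM_t\Lambda^5)$ work and $O(k\Lambda^4\log\Lambda)$ span. There are at most $2k\nu$ ranks, and $\sum_tM_t\leq N$. Part C costs $O(\nu m\Lambda^5)$ work and $O(\Lambda^5)$ span. Adding these costs proves Theorem 7. ∎
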